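\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}

\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\E{\mathcal{E}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator*{\Argmin}{Argmin}

\title{Third-order rates for contracting Newton methods in arbitrary norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Contracting-Domain Newton Method of Doikov and Nesterov solves composite convex problems with bounded domain at the rate $\O(1/k^2)$ when the Hessian is Lipschitz continuous in some norm. We strengthen this theorem by showing that the part of the model error which is proportional to the local curvature does not affect the rate. As a consequence, the same affine-invariant iterations converge as $\O(1/k^3)$, in every norm, for convex functions with Lipschitz continuous third derivative. For general norms, this rate was known only for third-order methods. We then construct an accelerated second-order method that also uses the geometry of the domain. Its rate is $\O(k^{-3-4/\max\{2,p\}})$ on $\ell_p$-balls with $1<p<\infty$, and $\O(k^{-5}\log^2 V)$ on polytopes with $V$ vertices. Both methods adapt to any H\"older condition on the second or third derivative, use no smoothness constants, and produce accuracy certificates. Finally, we prove that $1/k^3$ is the best dimension-free rate of deterministic second-order methods on general domains, even for quartic polynomials, and that it requires convexity of the objective outside the feasible set.
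\end{abstract}

\section{Introduction}

Most global guarantees for Newton's method depend on a Euclidean norm chosen in advance. For convex functions with Lipschitz continuous Hessian, cubic regularization gives the rate $\O(1/k^2)$ after $k$ iterations~\cite{NP}, and acceleration gives the optimal rate $\O(1/k^{7/2})$~\cite{MS,KG,CHJJS,ASS}. Nesterov~\cite{NesImpl,NesSuper} discovered that second-order methods can also profit from Lipschitz continuity of the \emph{third} derivative, since for a convex function this derivative is controlled by the Hessian. The Super-Universal Newton Method~\cite{DMN} adapts to this situation automatically and converges as $\O(1/k^3)$. The optimal rate $\O(1/k^5)$ was obtained up to logarithms in~\cite{KamG}, and recently without them by Dorn~\cite{Dorn}. All these results are Euclidean.

A second line of work deals with arbitrary norms. Doikov and Nesterov~\cite{DN} introduced the Contracting-Domain Newton Method, which uses neither a norm nor a smoothness constant. Their main theorem bounds its functional residual, and a computable certificate $\ell_k$, by
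\begin{equation}\label{old}
F(x_k)-F^*\;\le\;\ell_k\;\le\;\O\Bigl(\frac{H_\nu D^{2+\nu}}{k^{1+\nu}}\Bigr).
\end{equation}
Here $D$ is the diameter of the domain, and $H_\nu$ is the H\"older constant of degree $\nu\in[0,1]$ of the Hessian. Stochastic extensions are studied in~\cite{DN,Aga}. In~\cite{DN2}, the rate $\O(1/k^3)$ was reached by using third derivatives, with subproblems that are in general nonconvex. Contreras, Guzm\'an and Mart\'inez-Rubio~\cite{CGM} obtained nearly optimal accelerated rates of every order in $\ell_p$-norms. Their methods use the parameters of the problem class, and the order of their oracle equals the order of the H\"older continuous derivative. To our knowledge, the best dimension-free rates known for second-order methods are thus $k^{-2}$ in a general norm and $k^{-2-3/\max\{2,p\}}$ in the $\ell_p$-norm, $p\ne2$.

In this paper, we show that second-order methods attain the third-order rates in all these geometries. The analysis rests on one quantity, introduced in Section~\ref{sec:mod}: the error of the Newton model that remains after subtracting a small multiple of its quadratic term.

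In Section~\ref{sec:basic}, we prove~\eqref{old} with this quantity in place of the H\"older bound. The algorithm is the same and there are no new assumptions, so the result contains~\eqref{old}. For convex functions with Lipschitz continuous third derivative, it gives $\O(1/k^3)$. If the composite part is strongly convex, it gives $\O(1/k^6)$, compared with $\O(1/k^4)$ in~\cite{DN}.

In Section~\ref{sec:acc}, we present an accelerated method for an arbitrary norm and an arbitrary bounded domain. It follows the level scheme~\cite{LNN,Lan}. From the recent first-order works~\cite{MG,MBGM} (see also~\cite{Log}), we take the idea of describing the geometry by the movement of centers of nested convex sets. Our contribution is an iteration that makes progress with one Hessian and one convex subproblem, although the Newton model is accurate only up to a relative error. There is no inner loop and no line search, and hence no logarithmic factor in the rate.

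Section~\ref{sec:low} gives lower bounds, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the Appendix.

\section{Problem formulation and notation}\label{sec:prob}

As in~\cite{DN}, we consider the problem
\[
F^*=\min_x\bigl\{F(x):=f(x)+\psi(x)\bigr\}.
\]
The function $\psi:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, and its domain $Q$ is bounded. The function $f$ is convex on $Q$ and twice continuously differentiable on an open set containing $Q$. One oracle call returns the value, gradient and Hessian of $f$ at a point.

We fix an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and closed balls $B(x,r)$. The diameter of $Q$ is $D>0$. The norm of a multilinear form is the supremum of its absolute value over unit arguments. For $x,y\in Q$, put
\begin{gather*}
f_x(u):=f(x)+\la\nabla f(x),u-x\ra,\qquad L_x(u):=f_x(u)+\psi(u),\\
\|h\|_x^2:=\la\nabla^2f(x)h,h\ra,\qquad e(x,y):=\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x).
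\end{gather*}
By convexity, $L_x\le F$, and $\|h\|_x^2\ge0$ for $h\in Q-Q$.

Following~\cite{DMN}, we index the smoothness classes by one number $q\in[2,4]$. We say that $f$ is \emph{$q$-smooth} with constant $M_q$ in the following cases.
\begin{itemize}
\item For $2\le q\le3$: $\|\nabla^2f(x)-\nabla^2f(y)\|\le M_q\|x-y\|^{q-2}$ for all $x,y\in Q$. This is the class in~\eqref{old}, with $q=2+\nu$ and $M_q=H_\nu$.
\item For $3<q\le4$: $f$ is convex and three times differentiable on $\R^n$, and $\|\nabla^3f(x)-\nabla^3f(y)\|\le M_q\|x-y\|^{q-3}$ for all $x,y\in\R^n$.
\end{itemize}
A three times continuously differentiable $f$ is \emph{quasi-self-concordant} with constant $\varkappa>0$~\cite{Bach} if
\[
|\nabla^3f(x)[h,h,u]|\le\varkappa\|h\|_x^2\|u\|,\qquad x\in Q,\quad h,u\in\R^n.
\]
For logistic regression, one can take as $\varkappa$ the largest dual norm of a data vector.

\section{Relative error of the second-order model}\label{sec:mod}

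Throughout the paper, $\theta:=\frac1{100}$.

\begin{definition}
For $r>0$, let $\omega(r)\in[0,+\infty]$ be the smallest number such that
\begin{equation}\label{omega}
\|e(x,y)\|_*\;\le\;\frac{\theta}{r}\|y-x\|_x^2+\omega(r)\qquad\text{for all }x,y\in Q\text{ with }\|y-x\|\le r.
\end{equation}
\end{definition}

The function $\omega$ is nondecreasing in $r$ and subadditive in $f$. It appears only in the analysis. Other relative conditions of this type are Hessian stability~\cite{KSJ,Ball} and gradient-normalized smoothness~\cite{SJD}.

\begin{lemma}\label{lem:omega}
If $f$ is $q$-smooth for some $q\in[2,4]$, then $\omega(r)\le13M_qr^{q-1}$ for all $r>0$. If $f$ is quasi-self-concordant, then $\omega(r)=0$ for $r\le\theta/\varkappa$.
\end{lemma}

For $q>3$, the proof uses Nesterov's bound on the third derivative of a convex function~\cite{NesImpl,NesSuper}, whose derivation is valid in any norm. The quasi-self-concordant case is the estimate used in~\cite{DoikovQSC}. Integrating~\eqref{omega}, we get bounds for the function values.

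\begin{lemma}\label{lem:values}
Let $y,y+h\in Q$ and $\|h\|\le r$. Then
\begin{align}
\bigl|f(y+h)-f_y(y+h)-\tfrac12\|h\|_y^2\bigr|&\le\tfrac{\theta}{3}\|h\|_y^2+\omega(r)\|h\|,\label{fwd}\\
\bigl|f(y)-f_{y+h}(y)-\tfrac12\|h\|_y^2\bigr|&\le\tfrac{4\theta}{3}\|h\|_y^2+2\omega(r)\|h\|.\label{bwd}
\end{align}
\end{lemma}

\section{Contracting-Domain Newton Method}\label{sec:basic}

Take positive weights $a_1,a_2,\dots$, and let $A_k:=\sum_{i=1}^ka_i$ and $\gamma_k:=a_{k+1}/A_{k+1}$. Thus $\gamma_0=1$.

\begin{alg}[Contracting-Domain Newton Method~\cite{DN}]\label{alg:basic}
Choose $x_0\in Q$. For $k\ge0$, compute
\begin{align*}
v_{k+1}&\in\Argmin_u\Bigl\{\la\nabla f(x_k),u-x_k\ra+\tfrac{\gamma_k}{2}\|u-x_k\|_{x_k}^2+\psi(u)\Bigr\},\\
x_{k+1}&:=x_k+\gamma_k(v_{k+1}-x_k).
\end{align*}
\end{alg}

Its accuracy certificate is
\[
\ell_k:=F(x_k)-\frac1{A_k}\min_u\sum_{i=1}^ka_iL_{x_i}(u).
\]
Let $\mu\ge0$ be a constant of strong convexity of $\psi$ with respect to $\|\cdot\|$. When $\mu=0$, fractions with denominator $\mu$ are read as $+\infty$.

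\begin{theorem}\label{th:basic}
Suppose that $\gamma_k\le\frac{31}{32}$ for all $k\ge1$. Then Algorithm~\ref{alg:basic} satisfies, for all $k\ge1$,
\begin{equation}\label{new}
F(x_k)-F^*\;\le\;\ell_k\;\le\;\frac{A_1}{A_k}\,\ell_1+\frac3{A_k}\sum_{i=1}^{k-1}a_{i+1}\min\Bigl\{D\,\omega(\gamma_iD),\ \frac{\omega(\gamma_iD)^2}{\mu}\Bigr\}.
\end{equation}
If $f$ is $q$-smooth with $q\le3$, then $\ell_1\le M_qD^q$.
\end{theorem}

The proof in~\cite{DN} discards the nonnegative term $f(x_k)-f_{x_{k+1}}(x_k)$. By~\eqref{bwd}, this term is large enough to cancel the relative part of the error in~\eqref{omega}.

The choice $A_k=k^3$ of~\cite{DN} is admissible in Theorem~\ref{th:basic}. With Lemma~\ref{lem:omega}, it recovers~\eqref{old} for $q\le3$, and gives the rate $\O(k^{-3}\log k)$ for $q=4$. Faster growing weights remove the logarithm.

\begin{corollary}\label{cor:basic}
Let $\gamma_k:=\frac7{k+7}$. Then, simultaneously for all norms and all $q\in[2,4]$ for which $f$ is $q$-smooth,
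\begin{equation}\label{rate1}
F(x_k)-F^*\;\le\;\ell_k\;\le\;\O\Bigl(\min\Bigl\{\frac{M_qD^q}{k^{q-1}},\ \frac{M_q^2D^{2q-2}}{\mu\,k^{2q-2}}\Bigr\}+\frac{\ell_1}{k^7}\Bigr),
\end{equation}
where the hidden constant is absolute.
\end{corollary}

For $q=4$, the two rates are $\O(1/k^3)$ and $\O(1/k^6)$. The leading term depends neither on the size of the Hessian nor on its Lipschitz constant. Some dependence on the initial data, here through $\ell_1$, is unavoidable for $q=4$ even in the Euclidean case~\cite[Theorem~1.2]{Dorn}.

\section{Contracting Level Newton Method}\label{sec:acc}

Algorithm~\ref{alg:basic} uses its model at distances of order $D/k$. We now reduce this distance by using the shape of $Q$. The next notion is the selector with bounded movement from~\cite{MG}.

\begin{definition}
Let $\{\sigma_T\}_{T\ge1}$ be a nonincreasing sequence with $\sigma_T\ge D/T$. A \emph{center rule with drift} $\sigma_T$ is given a horizon $T$, and then receives nonempty compact convex sets $Q\supseteq K_0\supseteq\dots\supseteq K_T$ one at a time. It returns $v_i\in K_i$ before seeing $K_{i+1}$, and guarantees that
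\[
\sum_{i=0}^{T-1}\|v_{i+1}-v_i\|\le T\sigma_T.
\]
\end{definition}

The following examples are standard; compare~\cite[Section~5.1]{MG}.

\begin{lemma}\label{lem:centers}
\begin{enumerate}
\item[(a)] For any $Q$ and any norm, every choice $v_i\in K_i$ has drift $\sigma_T=D$.
\item[(b)] Let $\|\cdot\|=\|\cdot\|_p$ and $Q=B(0,D/2)$. The point of $K_i$ of least norm has drift $DT^{-1/p}$ for $2\le p<\infty$, and $D((p-1)T)^{-1/2}$ for $1<p\le2$.
\item[(c)] Let $Q$ be a polytope with $V\ge3$ vertices. The point of $K_i$ given by the convex combination of vertices with largest entropy has drift $D\sqrt{(\ln V)/T}$ in every norm.
\end{enumerate}
\end{lemma}

For an \emph{anchor} $x\in Q$ and a coefficient $\alpha\in(0,1]$, define the contracted objective (compare~\cite{DN2})
\[
G_{x,\alpha}(u):=f(x)+\frac{f(x+\alpha(u-x))-f(x)}{\alpha}+\psi(u),\qquad u\in Q.
\]
It is convex in $u$ and nondecreasing in $\alpha$, and $G_{x,\alpha}(x)=F(x)$. Given $y,w\in Q$ and $t\ge0$, define the model
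\begin{equation}\label{model}
m_t(u):=\la\nabla f(y),u-w\ra+\tfrac t2\|u-w\|_y^2+\psi(u)-\psi(w).
\end{equation}
A value of $t$ slightly above $\alpha$ gives an upper model of $G_{x,\alpha}$. A value slightly below $\alpha$ gives a lower model, whose tangents are certified by true gradients of $f$.

\begin{lemma}\label{lem:models}
Let $x,w\in Q$, $\alpha\in(0,1]$, $y=x+\alpha(w-x)$, and $G=G_{x,\alpha}$. Let $R>0$, $\xi\ge R\,\omega(\alpha R)$, and $u\in Q\cap B(w,R)$. Then
\begin{equation}\label{upper}
G(u)\le G(w)+m_{1.01\alpha}(u)+\xi.
\end{equation}
Moreover, put $t=0.9\alpha$ and $z=y+t(u-w)$. Then $z\in Q$, and there is a convex function $\Gamma\le\min\{G,L_z\}$ on $Q$ such that
\begin{equation}\label{lower}
\Gamma(u')\ge G(w)+m_t(u')-\tfrac t2\|u'-u\|_y^2-3\xi,\qquad u'\in Q\cap B(w,R).
\end{equation}
\end{lemma}

The method works in phases. A phase receives a point $x_0$, a bound $\Delta\ge F(x_0)-F^*$ with $\Delta>0$, and a horizon $T\ge128$. It tries to replace $\Delta$ by $\frac78\Delta$ in at most $T$ iterations. Its parameters are
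\begin{equation}\label{params}
\eta:=\frac\Delta8,\qquad l:=F(x_0)-7\eta,\qquad\gamma:=\frac{16}T,\qquad\alpha:=\frac\gamma{1+\gamma},\qquad\rho:=16\sigma_T.
\end{equation}
The phase maintains an anchor $x$, a target $w$, and the center $v$ of a set $K\supseteq\{u:F(u)\le l\}$. We measure their quality by
\[
P(x,w,v):=\max\Bigl\{\frac{G_{x,\gamma}(w)-l}{\eta},\ \frac{\|w-v\|}{\rho}\Bigr\},\qquad
\Phi(x,w,v):=P(x,w,v)+\frac{F(x)}{\gamma\eta}.
\]

\begin{alg}[One phase]\label{alg:phase}
Set $x:=x_0$, $w:=x_0$ and $K_0:=\{u:L_{x_0}(u)\le l\}$. For $i\ge0$:
\begin{enumerate}
\item If $K_i=\emptyset$ or $F(x)\le l+6\eta$, return $x$ and report \emph{success}. Otherwise, if $i=T$, stop and report \emph{failure}.
\item Get the center $v=v_i\in K_i$, and set $s:=P(x,w,v)$.
\item \emph{Correction.} If $s>3$, use the model~\eqref{model} with $y:=x+\gamma(w-x)$, and compute
\begin{gather*}
u\in\Argmin\bigl\{m_{0.9\gamma}(u'):\ u'\in B(w,\rho)\cap B(v,(s-\tfrac12)\rho)\bigr\},\\
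x_+:=x,\qquad w_+:=\tfrac12(w+u),\qquad Z:=\{y+0.9\gamma(u-w)\}.
\end{gather*}
\item \emph{Advance.} If $s\le3$, use the model~\eqref{model} with $y:=x+2\alpha(w-x)$, and compute
\begin{gather*}
u\in\Argmin\bigl\{m_{1.35\alpha}(u'):\ u'\in B(v,\rho)\bigr\},\\
x_+:=x+\tfrac{2\gamma}{3-\gamma}(w-x),\qquad w_+:=u,\qquad Z:=\{y+0.9\alpha(u-w),\ y+1.8\alpha(u-w)\}.
\end{gather*}
\item If $\Phi(x_+,w_+,v)\le\Phi(x,w,v)$, replace $(x,w)$ by $(x_+,w_+)$.
\item Set $K_{i+1}:=\{u'\in K_i:\ L_z(u')\le l\text{ for all }z\in Z\}$.
\end{enumerate}
\end{alg}

An iteration needs one Hessian and at most five oracle calls, all at points of $Q$. Its subproblem is that of Algorithm~\ref{alg:basic} with one or two ball constraints added.

The advance is the main new step. The relative error of the model can be much larger than the required accuracy, and removing it by an inner method would cost an extra factor. Dorn~\cite{Dorn} avoids this cost in the Euclidean case, by starting the inner method at an extrapolated point and summing squared second differences of the iterates. Our step also extrapolates, but it needs only convexity. The same point $y$ is a contraction of $w$ towards three collinear anchors, with coefficients $\alpha$, $\frac43\alpha$ and $2\alpha$. Average the lower models of the two outer anchors. The constant term then corresponds to the \emph{harmonic} mean $\frac43\alpha$ of their coefficients, and the quadratic term to the \emph{arithmetic} mean $\frac32\alpha$. The difference between these means covers the relative error, since $0.9\cdot\frac32>1.01\cdot\frac43$.

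Define the nonincreasing function
\[
\E(T):=2^{14}\,\sigma_T\;\omega\bigl(2^{11}\sigma_T/T\bigr).
\]

\begin{lemma}\label{lem:phase}
If Algorithm~\ref{alg:phase} reports success, its output satisfies $F(x)-F^*\le\frac78\Delta$. If $\E(T)\le\Delta$, then it does report success.
\end{lemma}

The first claim holds for every horizon. Hence we can find a suitable horizon by doubling.

\begin{alg}[Contracting Level Newton Method]\label{alg:acc}
Make one step of Algorithm~\ref{alg:basic}. Set $x:=x_1$, $\Delta:=\ell_1$ and $T:=128$. While $\Delta>0$:
\begin{enumerate}
\item Run Algorithm~\ref{alg:phase} with input $(x,\Delta,T)$.
\item On success, replace $x$ by the output and $\Delta$ by $\frac78\Delta$. On failure, double $T$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{th:acc}
Algorithm~\ref{alg:acc} maintains the certificate $F(x)-F^*\le\Delta$. Let $N(\delta)$ be the least integer $T\ge128$ with $\E(T)\le\delta$, or $+\infty$ if there is none. For every $\varepsilon\in(0,\ell_1)$, the method reaches $\Delta\le\varepsilon$ after at most
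\begin{equation}\label{count}
4\sum_{j=0}^{J-1}N\bigl((8/7)^j\varepsilon\bigr),\qquad J:=\bigl\lceil\log_{8/7}(\ell_1/\varepsilon)\bigr\rceil,
\end{equation}
iterations in total.
\end{theorem}

\begin{corollary}\label{cor:acc}
Let $\sigma_T=\bar DT^{-\beta}$, where $\beta\in[0,1]$ and $\bar D\ge D$. Then, for every $q\in[2,4]$ for which $f$ is $q$-smooth, Algorithm~\ref{alg:acc} certifies accuracy $\varepsilon\in(0,\ell_1)$ after
\begin{equation}\label{rate2}
\O\Bigl(\Bigl(\frac{M_q\bar D^q}{\varepsilon}\Bigr)^{\frac1{q-1+q\beta}}+\log\frac{2\ell_1}\varepsilon\Bigr)
\end{equation}
oracle calls. If $f$ is quasi-self-concordant, it needs $\O\bigl((1+(\varkappa\bar D)^{1/(1+\beta)})\log\frac{2\ell_1}\varepsilon\bigr)$ calls. The hidden constants are absolute.
\end{corollary}

The leading term of~\eqref{rate2} corresponds to the following errors after $k$ calls, in units of $M_qD^q$.
\begin{center}
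\begin{tabular}{lcc}
\toprule
Domain & $q=3$ & $q=4$\\
\midrule
arbitrary & $k^{-2}$ & $k^{-3}$\\
$\ell_p$-ball, $2\le p<\infty$ & $k^{-2-3/p}$ & $k^{-3-4/p}$\\
$\ell_p$-ball, $1<p\le2$ & $(p-1)^{-3/2}\,k^{-7/2}$ & $(p-1)^{-2}\,k^{-5}$\\
polytope with $V$ vertices & $(\ln V)^{3/2}\,k^{-7/2}$ & $(\ln V)^2\,k^{-5}$\\
\bottomrule
\end{tabular}
\end{center}
The column $q=3$ has exactly the assumptions of~\eqref{old}, which gives $k^{-2}$ in every row. The $\ell_p$-exponents in the column $q=4$ are those obtained in~\cite{CGM} with third derivatives and known constants. In high dimension they match, up to logarithmic factors, the lower bounds proved there for arbitrary local oracles. For $p=2$, we recover the exponent of~\cite{Dorn}.

Other center rules can be used as well. For the $\ell_1$-ball with the Euclidean norm, \cite[Theorem~2]{MG} gives a rule with drift $D/T$, up to factors polylogarithmic in $n$ and $T$. With it, Theorem~\ref{th:acc} yields the rate $k^{-7}$ for $q=4$, up to such factors.

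Algorithm~\ref{alg:acc} can also be made affine-invariant. If $Q$ has interior points, take as $\|\cdot\|$ the gauge of $Q-Q$, so that $D=1$. Rules (b) and (c) are then determined by $Q$ alone. Any other norm $\|\cdot\|'$ satisfies $\|h\|'\le D'\|h\|$, where primes mark the constants in that norm. Hence $M_q\le M_q'(D')^q$, and a single run satisfies the bounds of the table for all norms at once.

\section{Lower complexity bounds}\label{sec:low}

It remains to ask whether more smoothness gives a rate beyond $1/k^3$, and whether convexity outside $Q$ is needed for $q>3$. Consider deterministic methods that call the oracle at arbitrary points $x_1,\dots,x_{k-1}\in\R^n$ and then output $x_k\in Q$.

\begin{theorem}\label{th:low}
For every $k\ge1$ there is a dimension $n$ with the following property. Let $\psi$ be the indicator of the standard simplex $Q\subset\R^n$, let $\|\cdot\|=\|\cdot\|_1$, and fix any method as above.
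\begin{enumerate}
\item[(a)] For each $q\in(3,4]$, there is a $q$-smooth $f$ with $M_q\le50$ and $M_3\le25$ such that $F(x_k)-F^*\ge\frac12k^{1-q}$. For $q=4$, it is a convex polynomial of degree four.
\item[(b)] There is a polynomial $f$ of degree three, convex on $Q$ and with $M_3\le25$, such that $F(x_k)-F^*\ge\frac12k^{-2}$.
\end{enumerate}
\end{theorem}

In these examples $D=2$ and $\ell_1\le200$. By (a), the rate $k^{1-q}$ in~\eqref{rate1} is optimal up to a constant factor, and bounds on higher derivatives cannot improve $k^{-3}$. In (b), the third derivative is constant. Thus, for functions convex only on $Q$, the rate $k^{-2}$ of~\cite{DN} is optimal however smooth they are.

\section{Discussion}\label{sec:disc}

By Theorem~\ref{th:low}(b), the rate $1/k^2$ cannot be improved uniformly over all domains and all functions with Lipschitz continuous Hessian. A faster rate has to use more about the function or about the domain. Theorem~\ref{th:basic} shows that the original method already profits from higher smoothness, and Theorem~\ref{th:acc} combines this gain with the one from geometry.

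We assumed convexity on all of $\R^n$ for $q>3$ for simplicity. The bound on $\omega(r)$ uses convexity and smoothness only within distance $50r$ of $Q$.

Our bounds count oracle calls and assume exact solutions of the convex subproblems. Algorithm~\ref{alg:acc} also stores the cuts of the current phase and computes one center per iteration. Its constants are large and have not been optimized, and we make no claim about its practical speed. Theorem~\ref{th:low} concerns deterministic methods, and its dimension grows very quickly with $k$, so it restricts only dimension-free guarantees.

\appendix
\bigskip
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proofs of Lemmas~\ref{lem:omega} and~\ref{lem:values}}

\subsection{Proof of Lemma~\ref{lem:omega}}

Let $x,y\in Q$ and $h=y-x$, with $\|h\|\le r$. If $q\le3$, then
\begin{equation}\label{holder}
\|e(x,y)\|_*=\Bigl\|\int_0^1\bigl(\nabla^2f(x+\tau h)-\nabla^2f(x)\bigr)h\,d\tau\Bigr\|_*\le M_qr^{q-1},
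\end{equation}
which proves the claim. In the other two cases, fix $u$ with $\|u\|\le1$ and use the identity
\begin{equation}\label{taylor}
\la e(x,y),u\ra=\int_0^1(1-\tau)\nabla^3f(x+\tau h)[h,h,u]\,d\tau.
\end{equation}

Let $q=3+\nu$ with $\nu\in(0,1]$. For $\lambda>0$, convexity of $f$ at $x-\lambda u$ and symmetry of the third derivative give
\[
0\le\|h\|_{x-\lambda u}^2\le\|h\|_x^2-\lambda\nabla^3f(x)[h,h,u]+\frac{M_q\lambda^{1+\nu}}{1+\nu}r^2.
\]
Together with~\eqref{taylor}, this yields
\[
\la e(x,y),u\ra\le\tfrac12\nabla^3f(x)[h,h,u]+\tfrac12M_qr^{2+\nu}
\le\frac{\|h\|_x^2}{2\lambda}+\frac{M_q\lambda^\nu r^2}{2(1+\nu)}+\tfrac12M_qr^{2+\nu}.
\]
Take $\lambda=50r$. Since $50^\nu/(1+\nu)\le25$, the right-hand side is at most $\frac\theta r\|h\|_x^2+13M_qr^{q-1}$.

Finally, let $f$ be quasi-self-concordant and $\varkappa r\le\theta$. The function $\varphi(\tau)=\|h\|_{x+\tau h}^2$ satisfies $\varphi'\le\theta\varphi$, so $\varphi\le2\varphi(0)$ on $[0,1]$. By~\eqref{taylor}, $\la e(x,y),u\ra\le\varkappa\|h\|_x^2\le\frac\theta r\|h\|_x^2$. \qed

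\subsection{Proof of Lemma~\ref{lem:values}}

Put $\varphi(\tau):=\la e(y,y+\tau h),h\ra$. By~\eqref{omega},
\[
|\varphi(\tau)|\le\theta\tau^2\|h\|_y^2+\omega(r)\|h\|,\qquad\tau\in[0,1].
\]
The expressions inside the absolute values in~\eqref{fwd} and~\eqref{bwd} are equal to $\int_0^1\varphi(\tau)\,d\tau$ and $\varphi(1)-\int_0^1\varphi(\tau)\,d\tau$, respectively. \qed

\section{Convergence of Contracting-Domain Newton Method}

\subsection{Proof of Theorem~\ref{th:basic}}

The first inequality in~\eqref{new} follows from $L_{x_i}\le F$. Fix $i\ge1$, and write
\[
x=x_i,\quad z=x_{i+1},\quad v=v_{i+1},\quad\gamma=\gamma_i,\quad S=\|z-x\|_x^2,\quad\omega=\omega(\gamma D).
\]
We may assume $\omega<\infty$. Note that $z-x=\gamma(v-x)$ has norm at most $\gamma D$. The optimality condition for $v$ is
\begin{equation}\label{opt}
\la\nabla f(x)+\nabla^2f(x)(z-x),u-v\ra+\psi(u)-\psi(v)\ge\tfrac\mu2\|u-v\|^2,\qquad u\in Q.
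\end{equation}
Its left-hand side equals $L_z(u)-L_z(v)-\la e(x,z),u-v\ra$. Using~\eqref{omega} with $r=\gamma D$, and $\|u-v\|\le D$, we get
\begin{equation}\label{b1}
\gamma L_z(v)\le\gamma L_z(u)+\theta S+\gamma\bigl[\omega\|u-v\|-\tfrac\mu2\|u-v\|^2\bigr].
\end{equation}
Next, we have
\begin{align*}
f(z)&=(1-\gamma)f_z(x)+\gamma f_z(v),\\
\psi(z)&\le(1-\gamma)\psi(x)+\gamma\psi(v)-\tfrac\mu2\gamma(1-\gamma)\|v-x\|^2,\\
f_z(x)&\le f(x)-\bigl(\tfrac12-\tfrac{4\theta}3\bigr)S+2\omega\gamma\|v-x\|,
\end{align*}
where the last line is~\eqref{bwd}. Combining these relations with~\eqref{b1},
\begin{align*}
F(z)\le{}&(1-\gamma)F(x)+\gamma L_z(u)+\bigl[\theta-(1-\gamma)\bigl(\tfrac12-\tfrac{4\theta}3\bigr)\bigr]S\\
&+\gamma\bigl[\omega\|u-v\|-\tfrac\mu2\|u-v\|^2\bigr]+\gamma(1-\gamma)\bigl[2\omega\|v-x\|-\tfrac\mu2\|v-x\|^2\bigr].
\end{align*}
The coefficient of $S$ is negative, because $\frac1{32}(\frac12-\frac4{300})>\frac1{100}$. The last two brackets are at most $\min\{D\omega,\frac{\omega^2}{2\mu}\}$ and $\min\{2D\omega,\frac{2\omega^2}\mu\}$, respectively. Multiplying by $A_{i+1}$, we obtain for all $u\in Q$
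\[
A_{i+1}F(x_{i+1})\le A_iF(x_i)+a_{i+1}L_{x_{i+1}}(u)+3a_{i+1}\min\{D\omega,\ \omega^2/\mu\}.
\]
Sum these inequalities for $i=1,\dots,k-1$, and use $A_1F(x_1)\le a_1L_{x_1}(u)+A_1\ell_1$. Minimizing over $u$ gives~\eqref{new}.

At the first step, $\gamma_0=1$ and $v_1=x_1$. Condition~\eqref{opt} for this step gives $\ell_1\le D\|e(x_0,x_1)\|_*$. For $q\le3$, this is at most $M_qD^q$ by~\eqref{holder}. \qed

\subsection{Proof of Corollary~\ref{cor:basic}}

The coefficients correspond to $A_k=k(k+1)\cdots(k+6)\ge k^7$. For $i\ge1$, we have $\gamma_i\le\frac78$ and $a_{i+1}=\O(i^6)$. By Lemma~\ref{lem:omega}, $\omega(\gamma_iD)=\O(M_q(D/i)^{q-1})$. Substitute these bounds in~\eqref{new}, and use $\sum_{i=1}^{k-1}i^{6-c}\le k^{7-c}$ for $c=q-1$ and $c=2q-2$. Both values are at most $6$. The iterates and certificates depend neither on $q$ nor on the norm. \qed

\section{Convergence of Contracting Level Newton Method}

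\subsection{Proof of Lemma~\ref{lem:centers}}

Part (a) is immediate. For the other parts, suppose that a continuous function $d$ varies by at most $\Theta$ on the domain, and that for some $b\ge2$
\[
d(x)+d(y)-2d\bigl(\tfrac{x+y}2\bigr)\ge\|x-y\|^b.
\]
Let $v_i$ minimize $d$ on $K_i$. The midpoint of $v_i$ and $v_{i+1}$ lies in $K_i$, so $\|v_{i+1}-v_i\|^b\le d(v_{i+1})-d(v_i)$. Summation and H\"older's inequality give the drift $(\Theta/T)^{1/b}$.

In (b) with $p\ge2$, Clarkson's inequality allows $d=2^p\|\cdot\|_p^p$, $b=p$ and $\Theta=D^p$. For $1<p\le2$, we use the inequality~\cite{BCL}
\[
\|x\|_p^2+\|y\|_p^2-2\bigl\|\tfrac{x+y}2\bigr\|_p^2\ge\tfrac{p-1}2\|x-y\|_p^2.
\]
It allows $d=\frac4{p-1}\|\cdot\|_p^2$, $b=2$ and $\Theta=D^2/(p-1)$.

In (c), apply the argument to the preimages of the sets $K_i$ in the simplex of weights $\lambda\in\R^V$, with the $\ell_1$-norm. Negative entropy is $1$-strongly convex there, by Pinsker's inequality. So we may take $d(\lambda)=4\sum_j\lambda_j\ln\lambda_j$, $b=2$ and $\Theta=4\ln V$. The map from weights to points of $Q$ is Lipschitz continuous with constant $D/2$. \qed

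\subsection{Proof of Lemma~\ref{lem:models}}

Put $r=\alpha R$, $d=u-w$ and $S=\|d\|_y^2$. Since $x+\alpha(u-x)=y+\alpha d$, inequality~\eqref{fwd} gives
\[
G(u)-G(w)=\frac{f(y+\alpha d)-f(y)}\alpha+\psi(u)-\psi(w)\le m_\alpha(u)+\frac{\theta\alpha}3S+\xi.
\]
This implies~\eqref{upper}.

The point $z$ lies between $y$ and $y+\alpha d$, so it belongs to $Q$. Define the convex function
\[
\Gamma(u'):=f(x)+\frac{f_z(x+\alpha(u'-x))-f(x)}\alpha+\psi(u').
\]
Since $f_z\le f$ on $Q$, we have $\Gamma\le G$. Since $f_z$ is affine, we also have
\[
\Gamma=L_z-\bigl(\tfrac1\alpha-1\bigr)\bigl(f(x)-f_z(x)\bigr)\le L_z.
\]
Let $u'\in Q\cap B(w,R)$ and $d'=u'-w$. Then
\[
\Gamma(u')-G(w)=m_0(u')+t\la\nabla^2f(y)d,d'\ra+\la e(y,z),d'\ra-\frac{f(y)-f_z(y)}\alpha.
\]
By~\eqref{omega} and~\eqref{bwd},
\[
|\la e(y,z),d'\ra|\le\frac{\theta t^2}\alpha S+\xi,\qquad
\frac{f(y)-f_z(y)}\alpha\le\Bigl(\frac12+\frac{4\theta}3\Bigr)\frac{t^2}\alpha S+2\xi.
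\]
As $t/\alpha=0.9$ and $0.9(\frac12+\frac{7\theta}3)<\frac12$, we conclude that
\[
\Gamma(u')-G(w)\ge m_0(u')+t\la\nabla^2f(y)d,d'\ra-\tfrac t2S-3\xi
=m_t(u')-\tfrac t2\|u'-u\|_y^2-3\xi.
\]
This is~\eqref{lower}. \qed

\subsection{Proof of Lemma~\ref{lem:phase}}

Both subproblems minimize a closed convex function over a compact convex set $C$ that meets $Q$. Indeed, $C$ contains $w+\frac1{s+1}(v-w)$ in a correction, and $v$ in an advance. So a minimizer $u\in Q$ exists. If the model being minimized is $m_t$, the optimality condition reads
\begin{equation}\label{growth}
m_t(u')-\tfrac t2\|u'-u\|_y^2\ge m_t(u),\qquad u'\in C\cap Q.
\end{equation}
Note also that $\gamma\le\frac18$ and $P\ge0$.

\paragraph{Step 1: correctness.}
Consider an advance. Put $\bar x:=x+\gamma(w-x)$ and $\tau:=\frac{2\gamma}{3-\gamma}$. Then $x_+=\frac{2\bar x+(1-\gamma)x}{3-\gamma}$, so by convexity
\[
\zeta:=\frac{2f(\bar x)+(1-\gamma)f(x)}{3-\gamma}-f(x_+)\ge0.
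\]
We have $f(x_+)=f(x)+\frac\tau\gamma(f(\bar x)-f(x))-\zeta$ and $\psi(x_+)\le(1-\tau)\psi(x)+\tau\psi(w)$. Therefore
\[
F(x_+)\le(1-\tau)F(x)+\tau G_{x,\gamma}(w)-\zeta.
\]
Here $G_{x,\gamma}(w)\le l+3\eta$ because $s\le3$, and $F(x)>l+6\eta$ because the phase has not stopped. Since $3\tau\ge2\gamma$,
\begin{equation}\label{descent}
F(x_+)\le F(x)-2\gamma\eta-\zeta.
\end{equation}
A correction does not change $x$. Thus $F(x)\le F(x_0)=l+7\eta$ throughout the phase.

Every $K_i$ contains $\{u:F(u)\le l\}$. If $K_i=\emptyset$, then $F^*>l$, and so $F(x)-F^*\le7\eta$. If $F(x)\le l+6\eta=F(x_0)-\eta$, then $F(x)-F^*\le\Delta-\eta=7\eta$. This proves the first claim.

From now on, assume that $\E(T)\le\Delta$ and that the phase fails. Then $K_0,\dots,K_T$ are nonempty, and the center rule defines $v_0,\dots,v_T$. We apply Lemma~\ref{lem:models} with $R=4\rho$ and with coefficients at most $2\gamma$. By~\eqref{params}, we may take
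\[
\xi:=4\rho\,\omega(8\gamma\rho)=\E(T)/256\le\eta/32.
\]
Fix an iteration $i<T$, and write $v_+=v_{i+1}$. Then $L_z(v_+)\le l$ for all $z\in Z$. In Steps 2 and 3 we prove that
\begin{equation}\label{progress}
\|v_+-v\|\le\rho\quad\Longrightarrow\quad\Phi(x_+,w_+,v)\le\Phi(x,w,v)-\tfrac14.
\end{equation}

\paragraph{Step 2: correction.}
Let $\|v_+-v\|\le\rho$, $G=G_{x,\gamma}$ and $t=0.9\gamma$. By the definition of $s$, we have $G(w)\le l+s\eta$ and $\|w-v\|\le s\rho$. Since $s>3$, the point $u':=\frac{sw+v_+}{s+1}\in Q$ satisfies
\[
\|u'-w\|\le\rho,\qquad\|u'-v\|\le\frac{s^2+1}{s+1}\rho\le\bigl(s-\tfrac12\bigr)\rho.
\]
So $u'\in C$. By~\eqref{lower}, \eqref{growth} and convexity of $\Gamma\le\min\{G,L_z\}$,
\[
G(w)+m_t(u)-3\xi\le\Gamma(u')\le\frac{sG(w)+L_z(v_+)}{s+1}\le l+\frac{s^2}{s+1}\eta\le l+\bigl(s-\tfrac34\bigr)\eta.
\]
Convexity of $\psi$ gives $m_{1.01\gamma}(w_+)\le\frac12m_0(u)+\frac{1.01\gamma}8\|u-w\|_y^2\le\frac12m_t(u)$. Hence, by~\eqref{upper},
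\[
G(w_+)\le\tfrac12G(w)+\tfrac12\bigl(G(w)+m_t(u)\bigr)+\xi\le l+\bigl(s-\tfrac38\bigr)\eta+\tfrac52\xi\le l+\bigl(s-\tfrac14\bigr)\eta.
\]
Also, $\|w_+-v\|\le\frac12\|w-v\|+\frac12\|u-v\|\le(s-\frac14)\rho$. Thus $P(x,w_+,v)\le s-\frac14$. Since $x_+=x$, this proves~\eqref{progress} for a correction.

\paragraph{Step 3: advance.}
Let $\|v_+-v\|\le\rho$, $t=1.35\alpha$ and $\alpha'=\frac43\alpha$. Then $\gamma\le\alpha'\le2\gamma$. Both $u$ and $v_+$ lie in $C=B(v,\rho)\subseteq B(w,4\rho)$. The identities
\[
1-2\alpha=(1-\alpha)(1-\gamma)=(1-\alpha')(1-\tau)=\frac{1-\gamma}{1+\gamma}
\]
show that
\[
y=x+2\alpha(w-x)=\bar x+\alpha(w-\bar x)=x_++\alpha'(w-x_+).
\]
So Lemma~\ref{lem:models} applies to each of the pairs $(x,2\alpha)$, $(\bar x,\alpha)$ and $(x_+,\alpha')$, with the same family of models~\eqref{model}.

Apply~\eqref{lower} at $u'=v_+$ to the first two pairs. The corresponding points $z$ are the two elements of $Z$, so $\Gamma(v_+)\le L_z(v_+)\le l$ in both cases. The expression $m_t(u')-\frac t2\|u'-u\|_y^2$ is affine in $t$, and the mean of $1.8\alpha$ and $0.9\alpha$ is $1.35\alpha$. Averaging the two inequalities and using~\eqref{growth}, we get
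\begin{equation}\label{a1}
\tfrac12\bigl(G_{x,2\alpha}(w)+G_{\bar x,\alpha}(w)\bigr)+m_t(u)\le l+3\xi.
\end{equation}
For the third pair, use~\eqref{upper}, together with $\gamma\le\alpha'$ and $1.01\alpha'\le t$:
\begin{equation}\label{a2}
G_{x_+,\gamma}(u)\le G_{x_+,\alpha'}(u)\le G_{x_+,\alpha'}(w)+m_t(u)+\xi.
\end{equation}
The three values at $w$ are
\begin{align*}
G_{x,2\alpha}(w)&=\tfrac1{2\alpha}f(y)-\tfrac{1-\gamma}{2\gamma}f(x)+\psi(w),\\
G_{\bar x,\alpha}(w)&=\tfrac1\alpha f(y)-\tfrac1\gamma f(\bar x)+\psi(w),\\
G_{x_+,\alpha'}(w)&=\tfrac3{4\alpha}f(y)-\tfrac{3-\gamma}{4\gamma}f(x_+)+\psi(w).
\end{align*}
When we subtract the mean of the first two from the third, $f(y)$ and $\psi(w)$ cancel:
\[
G_{x_+,\alpha'}(w)-\tfrac12\bigl(G_{x,2\alpha}(w)+G_{\bar x,\alpha}(w)\bigr)=\frac{3-\gamma}{4\gamma}\,\zeta\le\frac\zeta\gamma.
\]
With~\eqref{a1} and~\eqref{a2}, this gives $G_{x_+,\gamma}(u)\le l+4\xi+\zeta/\gamma$. Since $4\xi\le\eta$ and $\|u-v\|\le\rho$, we obtain $P(x_+,w_+,v)\le1+\frac\zeta{\gamma\eta}$. Now~\eqref{descent} yields
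\[
\Phi(x_+,w_+,v)\le\frac{F(x)}{\gamma\eta}-1\le\Phi(x,w,v)-1.
\]
This proves~\eqref{progress} for an advance.

\paragraph{Step 4: summation.}
Let $\Phi_i$ be the value of $\Phi(x,w,v_i)$ for the pair $(x,w)$ at the start of iteration $i$, and let $d_i:=\|v_{i+1}-v_i\|/\rho$. Replacing $v_i$ by $v_{i+1}$ increases $\Phi$ by at most $d_i$. If $d_i\le1$, then by~\eqref{progress} the new pair is accepted, and $\Phi_{i+1}\le\Phi_i-\frac14+d_i$. If $d_i>1$, the acceptance test ensures $\Phi_{i+1}\le\Phi_i+d_i$. In both cases,
\[
\Phi_{i+1}\le\Phi_i-\tfrac14+\tfrac54d_i.
\]
The center rule guarantees $\sum_{i<T}d_i\le T/16$. Hence $\Phi_0-\Phi_T\ge\frac{11}{64}T$.

On the other hand, $G_{x_0,\gamma}(x_0)=l+7\eta$ and $D/\rho\le T/16$. So the initial value of $P$ is at most $\max\{7,T/16\}=T/16$, while its final value is nonnegative. Since the phase fails, $F(x)$ has decreased by less than $\eta$. Therefore
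\[
\Phi_0-\Phi_T\le\frac T{16}+\frac1\gamma=\frac8{64}T,
\]
which is a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:acc}}

The certificate is valid initially, and it stays valid by Lemma~\ref{lem:phase}. By the same lemma, a phase can fail only if $T<N(\Delta)$. The value $N(\Delta)\ge128$ does not decrease during the run. By induction, every phase therefore has horizon $T<2N(\Delta)$.

Exactly $J$ successful phases are needed to reach $\Delta\le\varepsilon$. Counted backwards, their input bounds exceed $(8/7)^j\varepsilon$ for $j=0,\dots,J-1$. So their horizons sum to at most $2\sum_{j<J}N((8/7)^j\varepsilon)$. The horizons of the failed phases are distinct powers of two below $N(\varepsilon)$, and they sum to at most $2N(\varepsilon)$. Thus~\eqref{count} bounds the sum of all horizons. \qed

\subsection{Proof of Corollary~\ref{cor:acc}}

A phase with horizon $T$ makes $\O(T)$ oracle calls, so it is enough to bound~\eqref{count}. Let $c:=q-1+q\beta\in[1,7]$. By Lemma~\ref{lem:omega}, $\E(T)=\O(M_q\bar D^qT^{-c})$. Hence
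\[
N(\delta)=\O\bigl(1+(M_q\bar D^q/\delta)^{1/c}\bigr).
\]
Since $\sum_{j\ge0}(7/8)^{j/c}=\O(1)$ and $J=\O(\log\frac{2\ell_1}\varepsilon)$, we get~\eqref{rate2}.

In the quasi-self-concordant case, $\E(T)=0$ as soon as $2^{11}\bar DT^{-1-\beta}\le\theta/\varkappa$. Thus $N(\delta)=\O(1+(\varkappa\bar D)^{1/(1+\beta)})$ for all $\delta>0$. \qed

\section{Proof of Theorem~\ref{th:low}}

We hide linear forms behind a power whose first two derivatives vanish at zero, as in~\cite{ASS}. The error then comes from a sparsity argument on the simplex, as in~\cite{Jaggi}.

Let $m=2k$ and $\delta=\frac1{200k^3}$, so that $m\delta=\frac1{100k^2}$. The objective has the form
\begin{equation}\label{hard}
f(x)=\sum_{i=1}^m\chi(\la b_i,x\ra)+\lambda\|x\|_2^2.
\end{equation}
In case (a), $\chi(t)=|t|^q$ and $\lambda=0$. In case (b), $\chi(t)=t^3$ and $\lambda=3m\delta$, and we put $q=3$. Define
\[
n_m:=0,\qquad n_{m-1}:=1,\qquad n_{i-1}:=\lceil kn_i^4/\delta^2\rceil\quad(1\le i\le m-1),\qquad n:=n_0.
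\]

\paragraph{The resisting oracle.}
Let $S_0=\{1,\dots,n\}$ and $\Pi_0=0$. For $i=1,\dots,m$, let $\Pi_i$ be the orthogonal projector onto the span of $x_1,\dots,x_{\min\{i,k\}}$. Let $S_i$ consist of $n_i$ indices $j\in S_{i-1}$ with the smallest values of $\|\Pi_ie_j\|_2$, where $e_j$ are the coordinate vectors. Put
\[
I_i:=S_{i-1}\setminus S_i,\qquad b_i:=\mathbf 1_{I_i}-\Pi_{i-1}\mathbf 1_{I_i},
\]
where $\mathbf 1_I$ is the indicator vector of $I$. The sets $I_1,\dots,I_m$ are nonempty and partition $\{1,\dots,n\}$.

The vectors $b_1,\dots,b_i$ are determined once $x_i$ is known. The oracle answers the query $x_i$ using~\eqref{hard} with the sum restricted to these vectors. For $j>i$, we have $\la b_j,x_i\ra=0$. Since $\chi(0)=\chi'(0)=\chi''(0)=0$, all answers agree with the final function.

\paragraph{Estimates for the vectors.}
We have $\sum_{j=1}^n\|\Pi_ie_j\|_2^2=\operatorname{rank}\Pi_i\le k$. By the choice of $S_i$, it follows that $\sum_{j\in S_i}\|\Pi_ie_j\|_2^2\le kn_i/n_{i-1}$. For $1\le i<m$, the inclusion $I_{i+1}\subseteq S_i$ and the Cauchy--Schwarz inequality give
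\[
\|\Pi_i\mathbf 1_{I_{i+1}}\|_2\le\sum_{j\in S_i}\|\Pi_ie_j\|_2\le n_i\sqrt{k/n_{i-1}}\le\delta/n_i.
\]
Since also $\Pi_0=0$, we get for all $1\le i\le m$
\begin{equation}\label{vec}
\|b_i-\mathbf 1_{I_i}\|_\infty\le\delta/n_{i-1}\le\delta,\qquad\|b_i\|_2^2\le|I_i|\le n_{i-1}.
\end{equation}
In particular,
\begin{equation}\label{sumvec}
\sum_{i=1}^m|\la b_i,h\ra|\le(1+m\delta)\|h\|_1\le1.01\|h\|_1,\qquad h\in\R^n.
\end{equation}

\paragraph{Smoothness and convexity.}
In both cases, $|\chi'''(t)|\le24\cdot1.01$ for $|t|\le1.01$. By~\eqref{sumvec}, $\|\nabla^3f(x)\|\le24\cdot1.01^4<25$ on $Q$, so $M_3\le25$.

In case (a), $f$ is convex on $\R^n$, and $\chi'''$ is H\"older continuous of degree $q-3$ with constant at most $48$. By~\eqref{sumvec}, $M_q\le48\cdot1.01^4<50$.

In case (b), for $x\in Q$, the bounds~\eqref{vec} give $\la b_i,x\ra\ge-\delta/n_{i-1}$ and $b_ib_i^\top\preceq n_{i-1}\mathrm{Id}$. Therefore
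\[
\nabla^2f(x)=6\sum_{i=1}^m\la b_i,x\ra b_ib_i^\top+2\lambda\,\mathrm{Id}\succeq(2\lambda-6m\delta)\,\mathrm{Id}=0,
\]
and $f$ is convex on $Q$.

\paragraph{The error.}
Put $t_i=\la b_i,x_k\ra$. Then $t_i=0$ for $i>k$. Since $x_k\in Q$, the bounds~\eqref{vec} give $t_i\ge-\delta$ and
\[
\sum_{i=1}^kt_i=\sum_{i=1}^mt_i\ge1-m\delta\ge0.99.
\]
In both cases $\chi(t_i)\ge|t_i|^q-2\delta^3$. By convexity of $|t|^q$,
\[
f(x_k)\ge0.99^qk^{1-q}-2k\delta^3\ge0.95\,k^{1-q}.
\]
Now choose $j_i\in I_i$ for each $i$, and let $\hat x=\frac1m\sum_{i=1}^me_{j_i}\in Q$. By~\eqref{vec}, $|\la b_i,\hat x\ra|\le\frac1m+\delta\le\frac{1.01}m$. Also, $\lambda\le0.03\,k^{1-q}$ in both cases. Hence
\[
F^*\le f(\hat x)\le2\cdot0.505^q\,k^{1-q}+\lambda\le0.29\,k^{1-q}.
\]
It follows that $F(x_k)-F^*\ge\frac12k^{1-q}$. \qed

\end{document}
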